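\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{On Adaptive Confidence Intervals for Many Tail Indices and Extreme Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly valid confidence interval for a tail index or an extreme quantile must allow for the worst-case bias, and one sample cannot reveal how large the bias is. We determine when this obstacle disappears if $m$ independent samples of size $n$ from unrelated populations are analyzed together and coverage is averaged over them. First, we show that the optimal length has the order of the estimation error at the true tails plus the price that honesty would have in one sample of size $n\sqrt m$. Second, when that price is negligible, any estimator can be given honest intervals whose length is arbitrarily close, leading constant included, to that chosen by an oracle who sees the estimation errors. For the $(1-p)$-quantile, coverage holds for all continuous distributions, with no assumption on the tail. Such intervals can shrink beyond the range of each sample if and only if $np\sqrt m\to\infty$.
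\end{abstract}

\section{Introduction}

Consider a researcher who has a sample from each of $m$ heavy-tailed populations, and who wants a confidence interval (CI) for the tail index or the $(1-p)$-quantile of each. The usual procedures extrapolate a Pareto tail. Their bias is controlled by an envelope $At^\rho$ for the departure from the Pareto form at tail probability $t$, and neither $A$ nor $\rho$ is known.

For one sample the consequences are well understood. The optimal rate for the tail index is $n^{-\rho/(2\rho+1)}$ \citep{HW84,Drees01,Novak14}, and estimators attain it up to an iterated logarithm without knowing $\rho$ \citep{CK15,BT15}. CIs cannot adapt in this way. In the spirit of \citet{Low97}, \citet{SW22} show that a uniformly valid CI has length at least of the order of the worst-case bias, even when the data are exactly Pareto. They add that bias to their intervals and set $(A,\rho)$ by a rule of thumb. The known ways around the difficulty restrict the family. \citet{CK14} exclude the tails whose second-order parameter is hard to test, while \citet{Zhou26} assumes that the leading departure is a power and places an envelope on the remainder. One would like instead to report the short interval that the actual tail permits, with a guarantee that does not rest on a guess about the bias.

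We show that this can be done when many samples are available, as in the application of \citet{SW22}, which treats eight subpopulations in each of fourteen years. We assume no relation between the populations, and we require coverage on average over them. Let $r_n$ be the one-sample optimal rate under the true, unknown $(A,\rho)$. For the tail index, coverage is required under a conservative envelope $A_0t^{\rho_0}$. For the quantile, it is required for \emph{all} continuous distributions. Put
\[
\delta_n=(n\sqrt m)^{-\rho_0/(2\rho_0+1)}\ \text{ for the index},\qquad
\delta_n=(np\sqrt m)^{-1/2}\ \text{ for the log quantile}.
\]

Our first result is that the optimal length has order $r_n+\delta_n$, and that one procedure attains this order without knowing $(A,\rho)$. In particular, Pareto extrapolation can be verified without any tail assumption down to the tail probability $1/(n\sqrt m)$, although a typical sample contains no observation that far out. It cannot be verified further, even if the populations happen to be identical.

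Our second result concerns the constant. Take any estimators and standard errors, and let an oracle who sees the true parameters choose the smallest critical value that covers a given share of them. If $\delta_n=o(r_n)$, honest intervals match the oracle up to a factor, a change of level and a held-out share of data that can all be made as mild as one likes, and up to a remainder $o(r_n)$. No allowance for the worst-case bias is then left in the length.

Several ingredients come from earlier work. Average coverage is used by \citet{CLM14} and \citet{AKP22}, among others. The gain of $\sqrt m$ from estimating a mean squared error underlies the confidence balls of \citet{Li89} and \citet{RV06}, and the matching lower bounds use Ingster's random signs \citep{IS03}. The closest result is that of \citet{LB21}. They use repeated covariate values to build distribution-free CIs for bounded conditional means, of length $(n\sqrt m)^{-1/2}$ in our notation plus a multiple of the root mean squared error. We go beyond that argument in two ways. We treat parameters that are reached only by extrapolation, and we remove the multiple, which a second-moment bound alone cannot do. To this end we split the error into an extrapolation residual and a sampling error at an intermediate threshold. Pairs of extreme observations certify that the first is negligible. The distribution of the second is then recovered by deconvolution.

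{\bf Organization:} Section \ref{sec:setup} describes the model. Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:ci} constructs the intervals for the tail index, and Section \ref{sec:quantile} those for extreme quantiles. Section \ref{sec:summary} concludes. The Appendix contains all proofs.

\section{Setup, Notations, and Definitions}\label{sec:setup}

\subsection{Non-parametric Families in the Tail}

Let $\cC$ be the set of continuous distribution functions on $(0,\infty)$, and write $\bar F=1-F$. Fix $0<\underline\xi<\bar\xi$ with $\bar\xi\ge1$. As in \citet{Drees01} and \citet{SW22}, let $\cF(A,\rho)$ consist of those $F\in\cC$ for which
\[
F^{-1}(1-t)=y_0\,t^{-\xi}\exp\left(\int_t^1\frac{\eta(v)}{v}\,dv\right),\qquad |\eta(t)|\le At^\rho,\quad 0<t<1,
\]
with some $y_0>0$ and tail index $\xi\in[\underline\xi,\bar\xi]$. Here $A,\rho>0$. For $y_0<x<x'$ this gives
\begin{equation}\label{eq:basic}
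\log\frac{x'}{x}=(\xi+\bar\eta)\log\frac{\bar F(x)}{\bar F(x')}\qquad\text{for some }|\bar\eta|\le A\bar F(x)^\rho .
\end{equation}

\subsection{Many Samples and Honest Intervals}

Fix a level $\beta\in(0,1/4)$ and a number $\eps\in(0,\beta/10]$, which may be arbitrarily small. From each of $F_1,\dots,F_m$ we observe $n$ \emph{estimation} observations and $N=\lceil\eps n\rceil$ \emph{held-out} observations $Z_{i1},\dots,Z_{iN}$. All observations are independent. We study two problems, each with targets $\theta_i$, a family $\cP$ and a tail probability $p$.
\begin{itemize}
\item[(I)] The target is the tail index $\xi_i$ of $F_i$, and $\cP=\cF(A_0,\rho_0)$. We set $p=(n\sqrt m)^{-1/(2\rho_0+1)}$.
\item[(Q)] The target is $\log F_i^{-1}(1-p)$ for a given $p=p_n$, and $\cP=\cC$.
\end{itemize}

\begin{condition}\label{cond:m}
As $n\to\infty$, we have $m\to\infty$, $\log m=O(\log n)$ and $p\to0$.
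\end{condition}

Intervals $I_1,\dots,I_m$, each of which may use all the data, are \emph{honest over $\cP$} if
\begin{equation}\label{eq:honest}
\liminf_{n\to\infty}\ \inf_{F_1,\dots,F_m\in\cP}\ \frac1m\sum_{i=1}^m\PP(\theta_i\in I_i)\ge1-\beta .
\end{equation}
If the $F_i$ are drawn independently from any law on $\cP$ and the procedure treats them symmetrically, then \eqref{eq:honest} gives each interval marginal coverage. It does not give coverage for each fixed $F_i$. Under that stronger requirement the other samples would act only as a randomization device, and the one-sample impossibility would remain.

We measure length when the true distributions belong to $\cF(A,\rho)$, with $(A,\rho)$ unknown. Put $t_n=n^{-1/(2\rho+1)}$ and
\[
\delta_n=(np\sqrt m)^{-1/2},\qquad
r_n=\begin{cases}t_n^\rho&\text{in (I)},\\ t_n^\rho\log(t_n/p)&\text{in (Q)}.\end{cases}
\]
In (I) we have $\delta_n=p^{\rho_0}$, which is the expression in the Introduction. Statements involving $r_n$ assume $p=o(t_n)$. In (I) this holds for all $\rho\ge\rho_0$. In (Q) it is the usual requirement that the quantile lie beyond the optimal threshold.

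\subsection{Hill's and Weissman's Estimators}

Let $Y_{n:1}\le\dots\le Y_{n:n}$ be the ordered estimation observations of one population. The estimators of \citet{Hill75} for (I) and of \citet{Weissman78} for (Q) are
\begin{equation}\label{eq:hill}
\hat\xi(k)=\frac1k\sum_{j=0}^{k-1}\log\frac{Y_{n:n-j}}{Y_{n:n-k}}
\qquad\text{and}\qquad
\log Y_{n:n-k}+\hat\xi(k)\log\frac{k}{np}.
\end{equation}

\section{Asymptotic Impossibility}\label{sec:lower}

We begin with the limits on what many samples can achieve. Let $\ell$ be the median length of $I_1,\dots,I_m$, defined as the $\lceil m/2\rceil$-th largest length. Let $F_0$ be the standard Pareto distribution with index $\xi_0\in(\underline\xi,\bar\xi)$, and let $\PP_0$ be the law of the data when every $F_i$ equals $F_0$.

\begin{theorem}[Impossibility]\label{thm:lower}
Consider either problem under Condition \ref{cond:m}.
\begin{itemize}
\item[(i)] For each $c>0$ there is $\pi(c)>0$ such that all intervals that are honest over $\cP$ satisfy
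\[
\liminf_{n\to\infty}\PP_0\big(\ell\ge\min\{c\delta_n,\xi_0\}\big)\ge\pi(c).
\]
One can take $\pi(c)\to(1-4\beta)^2$ as $c\to0$.
\item[(ii)] If $p=o(t_n)$, there is $c>0$ such that all intervals that are honest over $\cF(A,\rho)$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{F_1,\dots,F_m\in\cF(A,\rho)}\PP(\ell\ge cr_n)\ge(1-4\beta)/2 .
\]
\end{itemize}
\end{theorem}

Part (ii) is the argument of \citet{HW84}, and says that unrelated samples do not improve the worst-case estimation error. Part (i) is the price of honesty, which is paid even at the Pareto distribution. In (Q), the alternatives in its proof are exactly Pareto far enough in the tail. The same bound therefore holds for honesty over $\bigcup_{A>0}\cF(A,\rho)$. In view of Theorem \ref{thm:quantile} below, knowing $\rho$ but not $A$ gives no better rate than assuming nothing.

\section{Uniform Confidence Intervals}\label{sec:ci}

This section treats problem (I). The procedure proposes intervals of various widths, tests each proposal on the held-out data, and reports the narrowest proposal that passes.

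\paragraph{Candidates.} Let $\tau=(\log n)^{-2}$ and $\bar w_n=\min\{m\delta_n,\tau\}$. For a constant $B_0\ge1$, let
\[
\cW=\{B_0\delta_n(1+\eps)^j:j=0,1,\dots\}\cap(0,\bar w_n].
\]
For each $w\in\cW$ the researcher supplies intervals $J_i(w)=[a_{i-},a_{i+}]$ of length at least $2w$. They may be arbitrary measurable functions of the estimation data of all populations.

\paragraph{A reference extrapolation.} Fix $w$, and put $s=\eps w/\bar\xi$, $K=(\log m)^{1/4}$ and $\Lambda_k=2$. Let $k=k(w)$ be the smallest integer such that
\begin{equation}\label{eq:k}
k\ge\underline k:=\max\{np,e^{\sqrt{\log n}}\}\qquad\text{and}\qquad\Lambda_k\le Ks\sqrt k .
\end{equation}
If $2k>n$, reject $w$ outright. Otherwise put $t=2k/n$ and $z_p=\log_2(t/p)\ge1$. We suppress the subscript $i$ when working within one population. Let $x_0$ and $x_1$ be its $2k$-th and $k$-th largest estimation observations. In the manner of \citet{Pickands75}, define, for $z\ge0$,
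\[
\tilde\xi=\log_2\frac{x_1}{x_0},\qquad x_z=x_0\left(\frac{x_1}{x_0}\right)^z,\qquad \phi_z(y)=\frac{2^z}{t}\,1\{y>x_z\}.
\]
Write $Ff=\int f\,dF$, with the estimation data held fixed, and let $R(z)=F\phi_z$. For a Pareto tail, $\log R(z)$ is affine in $z$. For every continuous $F$, the values $R(0)$ and $R(1)$ are rescaled uniform order statistics.

Let $a_\pm'$ be the projection of $a_\pm$ on $[\underline\xi/2,2\bar\xi]$. Define
\begin{equation}\label{eq:scoreI}
\begin{gathered}
g_\pm=\pm\frac{\phi_1-\phi_0}{\log2},\qquad \zeta_\pm=\pm\left(1-\frac{\tilde\xi}{a'_\pm}\right),\\
d=\left(\frac{\phi_{z_p+1}-\phi_{z_p}-\phi_1+\phi_0}{\log 2},\ \ \frac s\tau(\phi_{z_p}-1)\right).
\end{gathered}
\end{equation}
The vector $D=Fd$ is the residual from extrapolating between the tail probabilities $t$ and $p$. When it is small, $\theta$ falls beyond the endpoint $a_\pm$ essentially when $\mu_\pm=Fg_\pm$ exceeds the known number $\zeta_\pm$.

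\paragraph{The test.} The mean of $\|D_i\|^2$ over the populations has the unbiased estimator
\[
T(w)=\frac{1}{mN(N-1)}\sum_{i=1}^m\sum_{j\ne l}d_i(Z_{ij})^\top d_i(Z_{il}).
\]
To count the populations with $\mu_\pm\ge\zeta_\pm$, let $\imath=\sqrt{-1}$ and
\[
\hat H_{i\pm}=\frac12+\frac1\pi\int_0^1\frac{1-\omega}{\omega}\,
\mathrm{Im}\left[e^{\imath\omega(3s-\zeta_{i\pm})/(\eps s)}\prod_{j=1}^N\left(1+\frac{\imath\omega\,g_{i\pm}(Z_{ij})}{N\eps s}\right)\right]d\omega .
\]
This is a nearly unbiased estimator of a smoothed indicator. It is a deconvolution kernel in the sense of \citet{SC90}, except that we do not divide by a known characteristic function. We estimate an exponential by a product instead, a device familiar from Monte Carlo methods \citep[e.g.,][]{BPRF06}. We \emph{accept} $w$ if
\begin{equation}\label{eq:test}
T(w)\le\eps s^2\qquad\text{and}\qquad\hat M(w):=\frac1m\sum_{i=1}^m(\hat H_{i+}+\hat H_{i-})\le\beta-5\eps .
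\end{equation}
Let $\hat w$ be the smallest accepted value, and report $I_i=J_i(\hat w)$. If none is accepted, put $\hat w=\infty$ and $I_i=\mathbb R$.

\paragraph{Two choices of candidates.} The \emph{snooping candidates} are $J_i(w)=[\hat\theta_i\pm w]$, where $\hat\theta_i$ is the estimator in \eqref{eq:hill}. Its tuning parameter is the smallest integer satisfying \eqref{eq:k} with $K$ replaced by $1$, capped at $n-1$.

The \emph{calibration candidates} are $J_i(w)=[\hat\theta_i\pm w\hat\sigma_i]$. Here the $\hat\theta_i$ are any estimators, and the $\hat\sigma_i$ are any standard errors, rescaled so that $\hat\sigma_i\ge1$. Both are computed from the estimation data, and may use bias correction or pooling across populations. Their \emph{oracle critical value} is
\[
w^*=\min\Big\{w\ge0:\ \#\{i:|\hat\theta_i-\theta_i|>w\hat\sigma_i\}\le(\beta-8\eps)m\Big\}.
\]

\begin{theorem}[Tail Index]\label{thm:index}
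Consider problem (I) under Condition \ref{cond:m}. Let $B_0$ be sufficiently large, depending only on $\eps,\underline\xi,\bar\xi,A_0$ and $\rho_0$.
\begin{itemize}
\item[(i)] For all large $n$, all candidates and all $F_1,\dots,F_m\in\cP$,
\[
\frac1m\sum_{i=1}^m\PP(\theta_i\in I_i)\ge1-\beta .
\]
\end{itemize}
For every $A>0$ and $\rho\ge\rho_0$, the following hold uniformly over $F_1,\dots,F_m\in\cF(A,\rho)$.
\begin{itemize}
\item[(ii)] With the snooping candidates, the common length $2\hat w$ is $O_\PP(r_n+\delta_n)$.
\item[(iii)] Take calibration candidates with $w^*=o_\PP(\bar w_n)$. For every $c>0$ and $B\ge B_0$, with probability at least $1-C/B^2-o(1)$,
\[
\hat w\le(1+8\eps)\max\{w^*,\ cr_n,\ B\delta_n\},
\]
where $C$ depends only on $\eps$ and $\bar\xi$.
\end{itemize}
\end{theorem}

The proof shows that $r_n+\delta_n=o(\bar w_n)$, so part (iii) covers all rate-optimal estimators. By Theorem \ref{thm:lower}, the order in (ii) is optimal. Thus intervals that are honest over $\cF(A_0,\rho_0)$ can have length $O_\PP(r_n)$ on a subfamily $\cF(A,\rho)$ if and only if $\delta_n=O(r_n)$, that is,
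\begin{equation}\label{eq:threshold}
m\gtrsim n^{2(\rho-\rho_0)/\{\rho_0(2\rho+1)\}} .
\end{equation}
The iterated logarithm of one-sample adaptive estimation does not appear.

If $m$ is of larger order than the bound in \eqref{eq:threshold} and $r_n=O_\PP(w^*)$, then (iii) gives
\begin{equation}\label{eq:free}
\PP\big(\hat w\le(1+8\eps)w^*\big)\to1 .
\end{equation}
When $\rho=\rho_0$ this needs only $m\to\infty$, however slowly, so a conservative choice of $A_0$ has no first-order cost. The requirement $\delta_n=o(r_n)$ cannot be dropped. Without it, Theorem \ref{thm:lower}(i) shows that no honest intervals have $\ell\le Cr_n$ with $\PP_0$-probability tending to one, for any $C$.

\section{Extreme Quantiles}\label{sec:quantile}

An envelope is needed in problem (I) because the tail index depends on what happens beyond every threshold. A quantile does not, and we can dispense with the envelope. By Theorem \ref{thm:lower}(i), the next condition is necessary for shrinking intervals.

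\begin{condition}\label{cond:p}
$np\sqrt m\to\infty$ as $n\to\infty$.
\end{condition}

We use the procedure of Section \ref{sec:ci} with $\bar w_n=\min\{m\delta_n,1\}$ and $\Lambda_k=2+\log_2\{k/(np)\}$. Solve $\log x_z=a_\pm$ for real $z$, and let $z_\pm$ be the projection of the solution on $[z_p-1,z_p+1]$. With $\psi_z=(1-z)\phi_0+z\phi_1$, replace \eqref{eq:scoreI} by
\begin{equation}\label{eq:scoreQ}
g_\pm=\pm(\psi_{z_\pm}-1),\qquad \zeta_\pm=\pm(2^{z_\pm-z_p}-1),\qquad
d=(\phi_{z_+}-\psi_{z_+},\ \phi_{z_-}-\psi_{z_-}).
\end{equation}
The test \eqref{eq:test} and the definitions of $\hat w$, $w^*$ and the candidates are unchanged.

\begin{theorem}[Extreme Quantiles]\label{thm:quantile}
Consider problem (Q) under Conditions \ref{cond:m} and \ref{cond:p}. Let $B_0$ be sufficiently large, depending only on $\eps$ and $\bar\xi$. For all large $n$, all candidates and all continuous $F_1,\dots,F_m$ on $(0,\infty)$,
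\[
\frac1m\sum_{i=1}^m\PP\big(\log F_i^{-1}(1-p)\in I_i\big)\ge1-\beta .
\]
Moreover, conclusions (ii) and (iii) of Theorem \ref{thm:index} hold uniformly over $F_1,\dots,F_m\in\cF(A,\rho)$, for every $A,\rho>0$ such that $p=o(t_n)$.
\end{theorem}

Together with Theorem \ref{thm:lower}, this identifies the optimal order of length on the logarithmic scale as
\[
n^{-\rho/(2\rho+1)}\log(t_n/p)+(np\sqrt m)^{-1/2}.
\]
Suppose that $np=O(1)$, so that the quantile lies at or beyond the edge of each sample. Then $p=o(t_n)$ for every $\rho$, and distribution-free intervals can shrink on the families $\cF(A,\rho)$ exactly when Condition \ref{cond:p} holds. In the language of return periods, $m$ records of $n$ years permit precise, assumption-free statements about individual return levels up to $n\sqrt m$ years, rather than the $nm$ years that pooling suggests.

The oracle property \eqref{eq:free} holds once $\delta_n=o(r_n)$, which here reads
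\[
\sqrt m\gg\frac{t_n/p}{\log^2(t_n/p)} .
\]
The number of samples needed thus depends only on how far one extrapolates beyond the optimal threshold.

\section{Summary}\label{sec:summary}

With $m$ independent samples and average coverage, honest inference on tails pays for the unknown bias as if the sample size were $n\sqrt m$, and this price cannot be lowered. When it is below the estimation error, honest intervals adapt to the unknown envelope and approach the oracle length. For extreme quantiles, the Pareto approximation then governs only the length of the intervals and plays no part in their validity.

The results are asymptotic, they bound lengths in probability, and they use independence across samples. We have not optimized the constants. The sample sizes required by the deconvolution step grow quickly as $\eps$ decreases, and we make no claim about performance in small samples.

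\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

We start with a reduction to two distributions. Norms and inner products in this subsection are those of $L_2(F_0)$, and $n'=n+N\le2n$.

\begin{lemma}\label{lem:mix}
Suppose that the intervals are honest over a family containing $F_+$ and $F_-$, where $dF_\pm/dF_0=1+h_\pm$ and the targets satisfy $\theta_+-\theta_-\ge\gamma$. All of these may depend on $n$. Put
\[
u=n'\max_\pm\|h_\pm\|^2,\qquad v=n'\|(h_++h_-)/2\|^2,
\]
and assume $u\le1$. Let $\PP_1$ be the law of the data when each $F_i$ is chosen from $\{F_+,F_-\}$ by an independent fair coin. Then, for every event $E$,
\[
\PP_1(\ell\ge\gamma)\ge1-4\beta-3\sqrt u-o(1)\qquad\text{and}\qquad\PP_0(E)\ge\PP_1(E)^2e^{-m(v+u^2)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
The chi-square divergence of $F_\pm^{n'}$ from $F_0^{n'}$ is at most $e^u-1\le2u$. Hence the total variation distance between $F_+^{n'}$ and $F_-^{n'}$ is at most $\sqrt{2u}$. The law of the data given the $i$-th coin is therefore within $\sqrt{2u}/2$ of $\PP_1$. An interval shorter than $\gamma$ misses $\theta_+$ or $\theta_-$, so
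\begin{align*}
\PP_1(\theta_i\notin I_i)&\ge\tfrac12\big\{\PP_1(\theta_+\notin I_i)+\PP_1(\theta_-\notin I_i)-\sqrt{2u}\big\}\\
&\ge\tfrac12\big\{\PP_1(|I_i|<\gamma)-\sqrt{2u}\big\}.
\end{align*}
By honesty, the expected share of intervals shorter than $\gamma$ is at most $2\beta+\sqrt{2u}+o(1)$. That share exceeds $1/2$ when $\ell<\gamma$, and Markov's inequality gives the first claim.

Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\EE_0\left(\frac{d\PP_1}{d\PP_0}\right)^2=\Big[\frac14\sum_{\sigma,\sigma'\in\{+,-\}}(1+\langle h_\sigma,h_{\sigma'}\rangle)^{n'}\Big]^m\le(1+v+u^2)^m .
\]
The second claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For a level $t\in(0,1)$ use the coordinate $x=\log\{t/\bar F_0(y)\}$. Then $\log y=\xi_0(x-\log t)$, and $x$ has density $te^{-x}$ under $F_0$. All alternatives below coincide with $F_0$ for $x\le0$. Constants $C$ do not depend on $c$ or $c_1$.

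\emph{Part (i), problem (Q).} Let $t=e^2p$ and $\alpha=\min\{c\delta_n/\xi_0,1\}/2$. For $x>0$ put
\[
\bar F_\pm=te^{-x}(1\pm\alpha\min\{x,1\}).
\]
Then $h_\pm=\pm\alpha(x-1)$ on $(0,1)$ and $h_\pm=\pm\alpha$ on $(1,\infty)$. Thus $F_\pm\in\cC$, $v=0$, and $u\le2nt\alpha^2\le Cc^2/\sqrt m$. The equation $\bar F_\pm=p$ has the solution $x=2+\log(1\pm\alpha)>1$. Hence
\[
\theta_+-\theta_-=\xi_0\log\frac{1+\alpha}{1-\alpha}\ge\min\{c\delta_n,\xi_0\}.
\]
Lemma \ref{lem:mix} gives the claim with $\pi(c)=(1-4\beta)^2e^{-Cc^4}$.

\emph{Part (i), problem (I).} Two tails with different indices cannot average exactly to $F_0$, so we make them do so down to a much smaller level $t'$. Let
\[
\alpha=c\delta_n/\xi_0,\qquad\lambda=(2c/A_0)^{1/\rho_0},\qquad t=\lambda p,\qquad t'=\min\{t,p^2\sqrt n\},
\]
and let $X=\log(t/t')$. Then $X=O(\log n)$ and $\alpha X\to0$. With $b_\pm(x)=\pm\alpha/(1\pm\alpha\min\{x,X\})$, put
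\begin{equation}\label{eq:alt}
\bar F_\pm=te^{-x}(1\pm\alpha\min\{x,X\})\exp\{b_\pm(X)(x-X)_+\},\qquad x>0 .
\end{equation}
We have $-d\log\bar F_\pm/dx=1-b_\pm(x)$. The local index $\xi_\pm+\eta_\pm$ therefore equals $\xi_0/\{1-b_\pm(x)\}$ for $x>0$ and $\xi_0$ for $x<0$. In particular $\xi_\pm=\xi_0\pm(1+o(1))c\delta_n$.

We check the envelope for large $n$. For $x<0$, we have $|\eta_\pm|\le2c\delta_n=A_0t^{\rho_0}$ and $\bar F_\pm\ge t$. For $x>X$, we have $\eta_\pm=0$. The range $0<x<X$ is empty unless $t'=p^2\sqrt n$. On that range $\bar F_\pm\ge t'/2$ and $|\eta_\pm|\le C\alpha^2X$, which is of smaller order than $(t')^{\rho_0}=\delta_n^2n^{\rho_0/2}$. Hence $F_\pm\in\cP$.

Differentiation gives $h_\pm=\pm\alpha(x-1)$ on $(0,X)$. For $x>X$, with $b=b_\pm(X)$,
\begin{align*}
1+h_\pm&=(1\pm\alpha X)(1-b)e^{b(x-X)}\\
&=1\pm\alpha(x-1)+O\big(\alpha^2\{1+(x-X)^2\}e^{2\alpha(x-X)}\big).
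\end{align*}
The set $\{x>X\}$ has $F_0$-probability $t'$. It follows that
\[
u\le Cnt\alpha^2\le C\lambda c^2/\sqrt m,\qquad mv\le Cmnt'\alpha^4\le Cc^4/\sqrt n\to0 .
\]
Lemma \ref{lem:mix} gives the claim with $\pi(c)=(1-4\beta)^2e^{-C\lambda^2c^4}$.

\emph{Part (ii).} Use \eqref{eq:alt} with $X=0$, $t=t_n$ and $\alpha=c_1t_n^\rho$. If $2\xi_0c_1\le A$, then $F_\pm\in\cF(A,\rho)$ for large $n$. Also $u\le Cc_1^2$, so $3\sqrt u\le(1-4\beta)/2$ for small $c_1$. The indices differ by at least $2\xi_0\alpha$, and the log quantiles by at least $2\xi_0\alpha\log(t_n/p)$. Since $\PP_1$ is an average over configurations in $\cF(A,\rho)$, the first claim of Lemma \ref{lem:mix} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:index}}

The proof uses three lemmas, of which the first two cover both problems. Conditions \ref{cond:m} and \ref{cond:p} are in force; the latter is automatic in (I). Values of $w$ that are rejected outright are left out of all bounds. The symbols $O$ and $o$ and the phrase ``for large $n$'' are uniform in $i$, $w$, the candidates and the distributions in the stated family. In Lemma \ref{lem:order}(b) and Lemma \ref{lem:stat}, $C$ depends only on $\eps$ and $\bar\xi$.

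Write $\Lambda=\Lambda_{k(w)}$ and $\Delta=|R(0)-1|+|R(1)-1|$. We use throughout that
\[
s\le1/40,\qquad|\cW|=O(\log m),\qquad K=O((\log n)^{1/4}),\qquad\Lambda\le1+z_p=O(\log n).
\]

\begin{lemma}\label{lem:order}
There is an event $G$, determined by the estimation data, with $\PP(G)\to1$ uniformly over $F_1,\dots,F_m\in\cC$, on which the following hold for large $n$.
\begin{itemize}
\item[(a)] $\Lambda\Delta\le Ks\log n$, and $\Delta(\log n)^j=o(1)$ for each fixed $j$. Consequently $\Lambda\Delta=o(1)$ and $\Lambda^2\Delta^2=o(s)$.
\item[(b)] $|\mu_\pm|\le\Lambda\Delta$, $\ Fg_\pm^2\le CnK^2s^2$, and $F\|d\|^2\le Cp^{-1}(1+\|D\|/s)$.
\item[(c)] Fix $c>0$. If $F\in\cF(A,\rho)$, $p=o(t_n)$ and $w\ge cr_n$, then $w$ is not rejected outright, $t=o(t_n)$, $\Lambda t^\rho=o(s)$, and
\begin{equation}\label{eq:affine}
\log\frac{R(z')}{R(z)}=(z'-z)\left\{\log\frac{R(1)}{R(0)}+O(t^\rho)\right\},\qquad0\le z\le z' .
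\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:order}]
Let $U_{(j)}$ be the value of $\bar F$ at the $j$-th largest estimation observation. These are uniform order statistics, with $R(0)=nU_{(2k)}/(2k)$ and $R(1)=nU_{(k)}/k$. The binomial Chernoff bounds give $\PP(|nU_{(j)}/j-1|>x)\le2e^{-c_0jx^2}$ for $0<x\le1/2$, with a universal $c_0>0$. Let $G$ be the event that $\Delta\le k^{-1/2}\log n$ for all $i$ and $w$. Then
\[
\PP(G^c)\le4m|\cW|e^{-c_0(\log n)^2/4}\to0 .
\]
Part (a) follows from the two inequalities in \eqref{eq:k}.

(b) In both problems $g_\pm$ is a linear combination of $\phi_0-1$ and $\phi_1-1$ with coefficients bounded by $\Lambda$. This bounds $\mu_\pm$. Since $F\phi_z^2=2^zR(z)/t$, we get $Fg_\pm^2\le C\Lambda^2/t$, which is at most $CnK^2s^2$ by \eqref{eq:k}. It is also at most $C/p$, because $t=2^{z_p}p$ and $\Lambda\le1+z_p$.

For $z\le z_p+1$ we have $F\phi_z^2\le2R(z)/p$. It remains to bound $R$ at the points that enter $d$. In (I), $s/\tau\le1$ and $R(z_p+1)/2\le R(z_p)\le1+\tau\|D\|/s$. In (Q), $R(z_\pm)\le1+|\mu_\pm|+\|D\|\le2+\|D\|/s$.

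(c) Let $k'=\lceil\max\{\underline k,nt_n/K\}\rceil$, so that $k'=o(nt_n)$ and $\Lambda_{k'}=O(r_n/t_n^\rho)$. Since $nt_n=t_n^{-2\rho}$, we have $\Lambda_{k'}/\sqrt{k'}=O(\sqrt K r_n)=o(Ks)$. Hence $k(w)\le k'$, which gives $t=o(t_n)$ and $\Lambda t^\rho=o(r_n)=o(s)$.

Apply \eqref{eq:basic} to the pairs $(x_z,x_{z'})$ and $(x_0,x_1)$. As $\bar F(x_0)\le2t$,
\[
\log\frac{\bar F(x_z)}{\bar F(x_{z'})}=(z'-z)\{1+O(t^\rho)\}\log\frac{\bar F(x_0)}{\bar F(x_1)} .
\]
The last logarithm is bounded on $G$. Substituting $\bar F(x_z)=t2^{-z}R(z)$ gives \eqref{eq:affine}.
\end{proof}

Let $\Psi$ be the distribution function with density $(1-\cos x)/(\pi x^2)$, whose characteristic function is $(1-|\omega|)_+$. Then
\[
\Psi(x)=\frac12+\frac1\pi\int_0^1\frac{1-\omega}{\omega}\sin(\omega x)\,d\omega ,
\]
and $\Psi(-x)=1-\Psi(x)\le1/x$ for $x>0$. Define $H_\pm=\Psi\{(\mu_\pm-\zeta_\pm+3s)/(\eps s)\}\in[0,1]$, so that
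\begin{equation}\label{eq:H}
H_\pm\ge1-\eps\ \text{ if }\mu_\pm\ge\zeta_\pm-2s,\qquad H_\pm\le\eps\ \text{ if }\mu_\pm\le\zeta_\pm-4s .
\end{equation}
Put $V(w)=m^{-1}\sum_i\|D_i\|^2$ and $M(w)=m^{-1}\sum_i(H_{i+}+H_{i-})$.

\begin{lemma}\label{lem:stat}
Fix $B\ge B_0$. Uniformly over $F_1,\dots,F_m\in\cC$, with probability at least $1-C/B^2-o(1)$, the event $G$ occurs and every $w\in\cW$ with $w\ge B\delta_n$ satisfies
\[
|T(w)-V(w)|\le\tfrac12\max\{V(w),\eps s^2\},\qquad|\hat M(w)-M(w)|\le\eps/2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stat}]
Condition on estimation data in $G$. Put $v_i=F_i\|d_i\|^2$, $\nu=(\sum_iv_i^2)^{1/2}/(mN)$ and $\gamma=\max\{V,\eps s^2\}$. We have $\EE T=V$. The variance formula for U-statistics and the bound $v_i\le mN\nu$ give
\[
\mathrm{Var}\,T\le\frac4{m^2}\sum_{i=1}^m\left(\frac{\|D_i\|^2v_i}{N}+\frac{v_i^2}{N^2}\right)\le4(V\nu+\nu^2).
\]
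By Lemma \ref{lem:order}(b) and Minkowski's inequality,
\[
\nu\le C\delta_n^2(1+\sqrt V/s)\le C\gamma\delta_n^2/w^2 .
\]
Chebyshev's inequality yields
\[
\PP(|T-V|>\gamma/2)\le\min\{1,\,16(\nu/\gamma+\nu^2/\gamma^2)\}\le32\nu/\gamma\le C\delta_n^2/w^2 .
\]
The sum over the geometric grid of values $w\ge B\delta_n$ is at most $C/B^2$.

Next fix $i$ and a sign, and let $\Pi(\omega)$ be the product in the definition of $\hat H$. By Lemma \ref{lem:order},
\[
\kappa:=\frac{Fg^2}{N\eps^2s^2}\le CK^2,\qquad\kappa':=\frac{\mu^2}{2N\eps^2s^2}\le\frac{CK^2(\log n)^2}{n}.
\]
By independence, $\EE\Pi=\{1+\imath\omega\mu/(N\eps s)\}^N$, which has modulus at least one, and $\EE|\Pi|^2=(1+\omega^2\kappa/N)^N$. Hence, for $0\le\omega\le1$,
\[
\EE|\Pi-\EE\Pi|^2\le e^{\omega^2\kappa}-1\le\omega^2e^\kappa .
\]
Minkowski's integral inequality gives $\mathrm{Var}\,\hat H\le e^\kappa$. For real $y$ we have $|\log(1+\imath y)-\imath y|\le y^2/2$, so
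\[
|\EE\Pi-e^{\imath\omega\mu/(\eps s)}|\le e^{\omega^2\kappa'}-1\le2\omega^2\kappa'
\]
for large $n$. Thus $|\EE\hat H-H|\le\kappa'$. The held-out samples are independent across $i$, and therefore
\[
\EE\max_{w}|\hat M(w)-M(w)|\le C|\cW|\left\{\frac{e^{C\sqrt{\log m}}}{\sqrt m}+\frac{K^2(\log n)^2}{n}\right\}\to0 .
\]
Markov's inequality completes the proof.
\end{proof}

The last lemma relates the statistics to coverage.

\begin{lemma}\label{lem:index}
In problem (I), for sufficiently large $B_0$, the following hold on $G$ for large $n$.
\begin{itemize}
\item[(a)] If $F\in\cP$, $\|D\|\le s$ and $\theta\notin J(w)$, then $\mu_\sigma\ge\zeta_\sigma-2s$ for some sign $\sigma$.
\item[(b)] Under the assumptions of Lemma \ref{lem:order}(c), $\|D\|=o(s)$. Moreover, $\mu_\sigma\le\zeta_\sigma-4s$ for each sign $\sigma$ such that $\sigma(a_\sigma-\theta)\ge5\eps w$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:index}]
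Write $\mu=\mu_+=-\mu_-$.

(a) Put $\mu'=\{R(z_p+1)-R(z_p)\}/\log2$ and $y=\log_2\{R(z_p+1)/R(z_p)\}$. The bound on $D$ gives $|\mu'-\mu|\le s$ and $|R(z_p)-1|\le\tau$. We have $s\le\tau$ and $\tau K\log n\to0$. Lemma \ref{lem:order}(a,b) then shows that $\mu'=o(1)$ and
\[
y=\mu'+O(\tau|\mu'|+|\mu'|^2)=\mu'+o(s).
\]
By \eqref{eq:basic} at $(x_{z_p},x_{z_p+1})$, and since $\bar F(x_{z_p})=pR(z_p)\le2p$,
\[
\tilde\xi=(\xi+\bar\eta)(1-y),\qquad|\bar\eta|\le A_0(2p)^{\rho_0}=2^{\rho_0}A_0\delta_n .
\]
If $B_0\ge2^{\rho_0+1}A_0\bar\xi/(\eps\underline\xi)$, then $|\bar\eta|/\xi\le s/2$. Hence $|1-\tilde\xi/\xi-\mu|\le2s$ for large $n$. If $\xi>a_+$, then $\xi\ge a'_+$, and so $\mu_+\ge\zeta_+-2s$. If $\xi<a_-$, then $\xi\le a'_-$, and so $\mu_-\ge\zeta_--2s$.

(b) By \eqref{eq:affine}, $\log R(z_p)=O\{(\Delta+t^\rho)\log n\}$, which is of smaller order than every power of $1/\log n$. The second coordinate of $D$ is therefore $o(s)$. Again by \eqref{eq:affine},
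\[
R(z_p+1)-R(z_p)=\frac{R(z_p)}{R(0)}\{R(1)-R(0)\}+O(t^\rho).
\]
So the first coordinate is $\mu\{R(z_p)/R(0)-1\}+O(t^\rho)$, which is $o(s)$ because $|\mu|\le Ks\log n$.

Next, \eqref{eq:basic} at $(x_0,x_1)$ gives $\tilde\xi=\{\xi+O(t^\rho)\}\{1-\mu+O(\Delta^2)\}$. Thus $\mu=1-\tilde\xi/\xi+o(s)$ and $\tilde\xi/\xi\to1$. Suppose that $\sigma(a_\sigma-\xi)\ge5\eps w=5\bar\xi s$. As $s\to0$, the same inequality holds for $a'_\sigma$, and
\[
\zeta_\sigma-\mu_\sigma=\sigma\tilde\xi\left(\frac1\xi-\frac1{a'_\sigma}\right)+o(s)\ge\{1-o(1)\}\frac{5\bar\xi s}{\xi}\ge4s .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
\emph{Part (i).} Take $B_0$ large enough for Lemma \ref{lem:index}, and so large that the event of Lemma \ref{lem:stat} with $B=B_0$ has probability at least $1-\eps$ for large $n$. On that event, let $w$ be any accepted value. Then $V(w)\le2\eps s^2$, since otherwise $T\ge V/2>\eps s^2$. So the share of populations with $\|D_i\|>s$ is at most $2\eps$. By Lemma \ref{lem:index}(a) and \eqref{eq:H},
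\[
1\{\theta_i\notin J_i(w)\}\le1\{\|D_i\|>s\}+H_{i+}+H_{i-}+\eps .
\]
The share of misses is thus at most $2\eps+(\beta-5\eps+\eps/2)+\eps<\beta-\eps$. There are no misses if no value is accepted. Adding the probability of the complementary event proves (i).

\emph{Acceptance.} Call $w$ \emph{adequate} if at most $(\beta-8\eps)m$ of the trimmed intervals
\[
J_i^\circ(w)=[a_{i-}+5\eps w,\ a_{i+}-5\eps w]
\]
miss their targets. Let all $F_i\in\cF(A,\rho)$, and fix $c>0$ and $B\ge B_0$. We claim that, for large $n$ and on the event of Lemma \ref{lem:stat},
\begin{equation}\label{eq:accept}
\text{every adequate $w\in\cW$ with $w\ge\max\{cr_n,B\delta_n\}$ is accepted.}
\end{equation}
Lemma \ref{lem:index}(b) gives $V\le\eps s^2/2$, so $T\le\eps s^2$. Since $a_+-a_-\ge2w$, at least one sign satisfies $\sigma(a_\sigma-\theta)\ge5\eps w$. Both signs do if $\theta\in J^\circ(w)$. By Lemma \ref{lem:index}(b) and \eqref{eq:H},
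\[
H_{i+}+H_{i-}\le2\eps+1\{\theta_i\notin J_i^\circ(w)\}.
\]
Hence $\hat M\le2\eps+(\beta-8\eps)+\eps/2\le\beta-5\eps$, which proves \eqref{eq:accept}.

The grid is long enough to apply \eqref{eq:accept}. Indeed, $p=o(t_n)$ implies $r_n\le(np)^{-1/2}=m^{1/4}\delta_n$ for large $n$, in both problems. Also $r_n$ tends to zero at a polynomial rate, and $\delta_n\to0$, at a polynomial rate in (I). Therefore $r_n+\delta_n=o(\bar w_n)$.

\emph{Part (ii).} Let $w$ be the smallest grid point that is at least $\max\{C_1r_n,B\delta_n\}$, and let $k$ now denote the tuning parameter of its snooping candidates. For large $C_1$, the integer $\lceil nt_n\rceil$ satisfies \eqref{eq:k} with $K=1$. So $k\le2nt_n$ and $\Lambda_k(k/n)^\rho\le Cr_n$, where $C$ does not depend on $C_1$.

By R\'enyi's representation, $\Gamma=k^{-1}\sum_{j\le k}\log(U_{(k+1)}/U_{(j)})$ is distributed as the mean of $k$ independent standard exponential variables. Both $\sqrt k(\Gamma-1)$ and $\sqrt k\log(nU_{(k+1)}/k)$ are asymptotically standard normal, with laws free of $F$. Let $E_i$ be the event that both are at most $1/(2\eps)$ in absolute value in population $i$. Then $\PP(E_i^c)\le8\eps^2+o(1)\le\eps$.

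By \eqref{eq:basic}, $|\hat\xi(k)-\xi\Gamma|\le AU_{(k+1)}^\rho\Gamma$. On $E_i$ we therefore have
\begin{equation}\label{eq:err}
|\hat\theta_i-\theta_i|\le\frac{\bar\xi\Lambda_k}{2\eps\sqrt k}+C\Lambda_k(k/n)^\rho\le\frac w2+Cr_n .
\end{equation}
For large $C_1$ this is at most $3w/4\le(1-5\eps)w$. The $E_i$ are independent. With probability tending to one, the share that fail is thus at most $2\eps\le\beta-8\eps$, and $w$ is adequate. By \eqref{eq:accept}, $\hat w\le(1+\eps)\max\{C_1r_n,B\delta_n\}$ with probability at least $1-C/B^2-o(1)$. Since $B$ is arbitrary, (ii) follows.

\emph{Part (iii).} Let $w$ be the smallest number of the form $B_0\delta_n(1+\eps)^j$ that is at least $\max\{w^*/(1-5\eps),cr_n,B\delta_n\}$. It belongs to $\cW$ with probability tending to one. The half-length of $J_i^\circ(w)$ is
\[
w\hat\sigma_i-5\eps w\ge(1-5\eps)w\hat\sigma_i\ge w^*\hat\sigma_i ,
\]
so $w$ is adequate. Now apply \eqref{eq:accept}, and note that $(1+\eps)/(1-5\eps)\le1+8\eps$ for $\eps\le1/20$.
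\end{proof}

\subsection{Proof of Theorem \ref{thm:quantile}}

\begin{proof}
We first verify statements (a) and (b) of Lemma \ref{lem:index} for problem (Q). Write $D=(D_+,D_-)$. Since $\bar F(x_z)=p\,2^{z_p-z}R(z)$, definition \eqref{eq:scoreQ} gives
\begin{equation}\label{eq:idQ}
\mu_\pm-\zeta_\pm=\pm2^{z_\pm-z_p}\left\{\frac{\bar F(x_{z_\pm})}{p}-1\right\}\mp D_\pm .
\end{equation}
Recall that $\mu_\pm=o(1)$ on $G$ for every continuous $F$.

(a) Let $F\in\cC$ and $\|D\|\le s$. Suppose that $\theta>a_+$. If $z_+=z_p-1$, then $\zeta_+=-1/2\le\mu_+$. Otherwise $\log x_{z_+}\le a_+<\theta$, so $\bar F(x_{z_+})\ge p$, and \eqref{eq:idQ} gives $\mu_+\ge\zeta_+-s$.

Suppose instead that $\theta<a_-$. If $z_-=z_p+1$, then $\zeta_-=-1\le\mu_-$. Otherwise $\log x_{z_-}\ge a_->\theta$, so $\bar F(x_{z_-})\le p$, and \eqref{eq:idQ} gives $\mu_-\ge\zeta_--s$. No property of the tail has been used.

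(b) For $|z-z_p|\le1$ we have $0\le z\le\Lambda$. By \eqref{eq:affine},
\begin{align*}
\log R(z)&=(1-z)\log R(0)+z\log R(1)+O(\Lambda t^\rho)\\
&=F\psi_z-1+O(\Lambda\Delta^2+\Lambda t^\rho).
\end{align*}
Since $|F\psi_z-1|\le\Lambda\Delta$, exponentiation gives $R(z)=F\psi_z+O(\Lambda^2\Delta^2+\Lambda t^\rho)$. By Lemma \ref{lem:order}, $\|D\|=o(s)$ and $R(z_\pm)=1+o(1)$. Hence \eqref{eq:idQ} becomes
\[
\zeta_\pm-\mu_\pm=\pm\{1+o(1)\}\left\{\frac{p}{\bar F(x_{z_\pm})}-1\right\}+o(s).
\]

Suppose that $a_+\ge\theta+5\bar\xi s$. If $z_+=z_p+1$, then $\zeta_+-\mu_+=1+o(1)\ge4s$. Otherwise $\log x_{z_+}\ge a_+$, and \eqref{eq:basic} gives $\log\{p/\bar F(x_{z_+})\}\ge\{5-o(1)\}s$. Again $\zeta_+-\mu_+\ge4s$.

Suppose that $a_-\le\theta-5\bar\xi s$. If $z_-=z_p-1$, then $\zeta_--\mu_-=1/2+o(1)\ge4s$. Otherwise $\log x_{z_-}\le a_-$, and \eqref{eq:basic} gives $\log\{p/\bar F(x_{z_-})\}\le-\{5-o(1)\}s$. As $1-e^{-5s}\ge4.5s$ for $s\le1/40$, we obtain $\zeta_--\mu_-\ge4s$.

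With (a) and (b) established, the proofs of part (i), claim \eqref{eq:accept} and part (iii) of Theorem \ref{thm:index} apply without change. For part (ii), only \eqref{eq:err} needs checking. By \eqref{eq:basic}, Weissman's estimator satisfies
\[
\hat\theta-\theta=\{\hat\xi(k)-\xi\}\log\frac{k}{np}-\xi\log\frac{nU_{(k+1)}}{k}-\bar\eta\log\frac{U_{(k+1)}}{p},
\]
where $|\bar\eta|\le A\max\{U_{(k+1)},p\}^\rho$. We have $p\le k/n$ and $1+\log\{k/(np)\}\le\Lambda_k$. On $E_i$ we also have $U_{(k+1)}\le2k/n$ for large $n$. These bounds give \eqref{eq:err}, and the rest of the argument is the same.
\end{proof}

\end{document}
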